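\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\sg}{\mathrm{sg}}

\begin{document}

\title{Maximal Mismatched Uncertainty and Measurement Noise for Output Consensus: Constant-Factor Optimality of Linear ADRC under Convex Triangular Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the largest amount of mismatched uncertainty and measurement noise under which a leader-follower multi-agent system can meet prescribed steady-state bounds on its output, state and input errors is determined up to a constant factor. The followers are perturbed integrator chains of order $n$, with bounded sensor noise and nonvanishing matched uncertainty. Their uncertainties are arbitrary measurable signals dominated by convex, nondecreasing, lower triangular functions of the tracking errors, with no restriction on growth. The local and the semi-global robustness margins over all causal protocols, including nonlinear, adaptive and centralized ones, are shown to be equivalent to explicit optimizations over amplitude and bandwidth. With noiseless communication over a leader-rooted directed graph and a known leader input, distributed linear active disturbance rejection control (ADRC) attains both margins up to a factor depending only on $n$. It uses one bandwidth per follower, scheduled during the transient in the semi-global case. The main step assigns a bandwidth to an arbitrary successful protocol. An example shows that the optimality of linear ADRC can fail without the triangular structure.
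\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{eader-follower} consensus of multi-agent systems (MASs) usually has to be reached with poorly known dynamics and imperfect sensors. Active disturbance rejection control (ADRC), due to Han \cite{han}, lumps the unknown effects into one signal, estimates it by an extended state observer (ESO), and cancels the estimate. In the linear form of Gao \cite{gao}, tuning is reduced to a choice of bandwidth.

ADRC has been analyzed for lower triangular systems with mismatched uncertainties in \cite{xue,guowu,zhaoguo}, and for heterogeneous MASs in \cite{ran}. Li, Wu, Deng and Zhao \cite{source}, whose work is the starting point here, added measurement noise and proved semi-global practical output consensus over directed graphs. They assume $n$ bounded derivatives of the disturbances and $n+1$ of the noise, and absorb the noise into the total disturbance. It is then the noisy measurement that tracks the leader, and the bandwidth can be raised at will. When the signals are merely bounded, the bandwidth is constrained from both sides. A slow loop does not dominate the uncertainty. A fast loop turns noise into motion of the unmeasured states, which enlarges the state-dependent uncertainty. Switched-gain and nonlinear observers have been designed to soften the effect of noise \cite{ahrens,prasov,zhaoguo}. These results are sufficient conditions. They do not say how much uncertainty can be tolerated at all, or how much is lost by using linear ADRC.

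Converse results are known in neighboring settings. For the differentiation of a noisy signal with a bounded highest derivative, the optimal error is governed by Landau--Kolmogorov inequalities \cite{levant,seeber}, and linear high-gain observers attain its order \cite{vasiljevic}. In that problem the uncertainty does not depend on a controlled state. Mazenc, Praly and Dayawansa \cite{mpd} showed that an escape to infinity which is invisible at the output can rule out global output feedback stabilization. Xie and Guo \cite{xie} found the maximal uncertainty that feedback can handle for scalar discrete-time systems with measured state, and Liu \cite{liu} recently treated the vector case. Nonlinear controllers bring no advantage in $H_\infty$ control of linear plants \cite{kp}, but they can outperform linear ones under structured uncertainty \cite{bm,shakouri}. To our knowledge, matching upper and lower bounds have not been obtained for noisy output feedback under general nonlinear triangular uncertainty bounds.

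This paper gives such bounds when the uncertainty bounds are convex and nondecreasing, and noise and matched uncertainty are both present. The contributions are as follows: a) for every such uncertainty class and all prescribed steady-state error bounds, the local and semi-global margins over all causal protocols are given by explicit formulas, up to constants depending only on the order $n$; b) with noiseless links and a known leader input, as in \cite{source}, distributed linear ADRC attains these margins up to such a constant. Hence no other observer or control law can enlarge the worst-case margin by more than a factor depending on $n$. The sufficiency part is a scaling and domination argument in the tradition of \cite{qian}. The principal novelty is the converse.

Section \ref{s2} formulates the problem. Section \ref{s3} contains the protocols, the main theorem and its proof. Section \ref{s4} gives examples, and Section \ref{s5} concludes.

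\section{Problem formulation and preliminaries}\label{s2}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and the matrix norms they induce. We set $s^+=\max\{s,0\}$ and $N=n+1$, where $n\ge1$.

The leader has index $0$ and the followers have indices $1,\dots,m$. Let $\mathcal N_i$ be the set of in-neighbors of follower $i$ in the directed communication graph, and let $L_1$ be the Laplacian with the row and column of the leader deleted.

\begin{assumption}\label{a1}
Every follower can be reached from the leader along a directed path.
\end{assumption}

\begin{lemma}[see \cite{li}]\label{l1}
Under Assumption \ref{a1}, all eigenvalues of $L_1$ have positive real parts. Thus $\|\exp(-L_1t)\|_\infty\le D\exp(-\lambda t)$ for some $D,\lambda>0$ and all $t\ge0$.
\end{lemma}

The leader satisfies $\dot x_{0k}=x_{0,k+1}$ for $k<n$, $\dot x_{0n}=u_0$, and $y_0=x_{01}$. Follower $i$ is described by
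\begin{equation}\label{plant}
\begin{cases}
\dot x_{ij}=x_{i,j+1}+h_{ij},\quad j=1,\dots,n-1,\\
\dot x_{in}=u_i+f_i+h_{in},\qquad \dot f_i=h_{iN},\\
y_i=x_{i1}+h_{i0}.
\end{cases}
\end{equation}
Here $h_{i0}$ is the measurement noise and $h_{i1},\dots,h_{i,n-1}$ are the mismatched uncertainties. The matched uncertainty has a part $h_{in}$ limited in size and a part $f_i$ limited only in rate, the latter being customary in ADRC. Define the tracking errors and the net input error by
\[
e_{ik}=x_{ik}-x_{0k}\quad(k\le n),\qquad e_{iN}=u_i+f_i-u_0 ,
\]
so that
\begin{equation}\label{err}
\dot e_{ij}=e_{i,j+1}+h_{ij},\qquad j=1,\dots,n.
\end{equation}
Note that $e_{i1}$ is the error of the true output. The initial datum of follower $i$ is $\chi_i=(e_{i1}(0),\dots,e_{in}(0),f_i(0))$.

A \emph{record} is a family $(h_{ij})$ of locally bounded Borel functions of time. A solution is \emph{admissible at level} $\mu>0$ if, at every time at which it is defined,
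\begin{equation}\label{adm}
|h_{ij}(t)|\le\mu\,\phi_{ij}\big(|e_{i1}(t)|,\dots,|e_{ij}(t)|\big),\qquad 1\le i\le m,\quad 0\le j\le N.
\end{equation}
The functions $\phi_{ij}$ are called envelopes, and $\phi_{i0}$ is a constant.

\begin{assumption}\label{a2}
Each $\phi_{ij}:[0,\infty)^j\to[0,\infty)$ is continuous, convex, and nondecreasing in every variable. The numbers $\gamma_{ij}=\phi_{ij}(0)$ satisfy $\gamma_{i0}>0$ and $\gamma_{in}+\gamma_{iN}>0$.
\end{assumption}

\begin{assumption}\label{a3}
All $|x_{0k}(t)|$ and $|u_0(t)|$ are bounded by a known constant $\alpha$. The input $u_0$ is available to the followers, and communication is noiseless.
\end{assumption}

\begin{remark}
Convexity does not limit growth. Consider a continuous uncertainty $h_{ij}(x_{i1},\dots,x_{ij},d_i(t))$ with bounded $d_i$, as in \cite{source}. It is bounded by $\varpi(\max_{k\le j}|e_{ik}|)$ for some nondecreasing $\varpi\ge0$, and hence by the convex envelope $\int_0^{1+\max_k s_k}\varpi(s)\,ds$. The converse below concerns the whole class \eqref{adm}, not an individual smooth plant in it.
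\end{remark}

The trajectory of the leader is fixed throughout. A \emph{causal protocol} specifies, for each $T$, which bounded measurable inputs $(u_1,\dots,u_m)$ on $[0,T]$ may accompany given measurements $(y_1,\dots,y_m)$ on $[0,T]$, consistently under restriction to shorter intervals. We require only that closed-loop solutions exist for all initial data and records, and that a solution on $[0,T]$ can be continued, under any subsequent record, to a maximal solution on some $[0,T_{\max})$. Uniqueness is not required. A protocol may be nonlinear, discontinuous, time-varying, infinite-dimensional and centralized. It may use the envelopes and the entire trajectory of the leader.

\begin{definition}\label{d1}
Let $R_{ik}\in(0,\infty)$ be given for $1\le i\le m$, $1\le k\le N$. A protocol \emph{achieves $R$-consensus at level $\mu$ from radius} $B\ge0$ if there is $T_0$ such that every admissible maximal solution with $\max_i\|\chi_i\|_\infty\le B$ exists on $[0,\infty)$ and satisfies
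\[
|e_{ik}(t)|\le R_{ik}\qquad\text{for all } t\ge T_0\text{ and all } i,k.
\]
The \emph{local margin} $\mu_\loc$ is the supremum of the levels at which some causal protocol does so from radius $0$. The \emph{semi-global margin} $\mu_\sg$ is the supremum of the levels at which, for every $B$, some causal protocol does so from radius $B$. The supremum of the empty set is $0$.
\end{definition}

The aim is to determine these margins and to approach them by linear ADRC.

\section{ADRC consensus protocols design and the main result}\label{s3}

A motion of amplitude $a$ and frequency $r$ has errors $e_{ik}$ of size $ar^{k-1}$. We compare the rate $ar^j$ of its $j$-th coordinate with the uncertainty that the motion permits:
\begin{equation}\label{q}
q_i(a,r)=\min_{0\le j\le N}\frac{ar^j}{\phi_{ij}(a,ar,\dots,ar^{j-1})},\qquad a,r>0.
\end{equation}
A quotient with zero denominator is read as $+\infty$. The function $q_i$ is positive, finite and continuous. With
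$\mathcal D_i=\{(a,r)\in(0,\infty)^2: ar^{k-1}\le R_{ik},\ 1\le k\le N\}$, define
\begin{equation}\label{Q}
Q_\loc=\min_i\sup_{(a,r)\in\mathcal D_i}q_i(a,r),\qquad
Q_\sg=\min_i\sup_{(a,r)\in\mathcal D_i}\ \inf_{\rho\ge r}\ \sup_{0<a'\le a}q_i(a',\rho).
\end{equation}

The protocol has three parts. First, each follower forms a reference $\xi_i$ from a consensus filter and a start-up ramp:
\begin{equation}\label{ref}
\dot\zeta_i=-\kappa\sum_{l\in\mathcal N_i}(\zeta_i-\zeta_l),\qquad
\xi_i=(1-\eta)\,y_i(0)+\eta\,\zeta_i,
\end{equation}
where $\zeta_0=y_0$, $\zeta_i(0)=0$ for $i\ge1$, and $\eta(t)=\min\{t/t_1,1\}$. Only the scalars $\zeta_i$ are exchanged. Second, with $\iota_i=y_i-\xi_i-\hat e_{i1}$, each follower runs the linear ESO
\begin{equation}\label{eso}
\begin{cases}
\dot{\hat e}_{ik}=\hat e_{i,k+1}+\binom Nk\rho_i^k\iota_i,\quad k=1,\dots,n-1,\\[2pt]
\dot{\hat e}_{in}=\hat f_i+u_i-u_0+\binom Nn\rho_i^n\iota_i,\\[2pt]
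\dot{\hat f}_i=\rho_i^N\iota_i
\end{cases}
\end{equation}
from the zero state. Third, it applies
\begin{equation}\label{con}
u_i=u_0-\hat f_i-\sum_{k=1}^n\binom n{k-1}\rho_i^{N-k}\hat e_{ik},\qquad
\frac1{\rho_i(t)}=\min\Big\{\frac1{\bar r_i}+\nu(t-t_1)^+,\ \frac1{r_i}\Big\}.
\end{equation}
The parameters $t_1,\kappa,\nu>0$ and $\bar r_i\ge r_i>0$ are chosen in Step 1 below. After a finite time this is time-invariant linear ADRC \cite{gao} with all nominal poles at $-r_i$. The ramp plays the role of Han's transient profile \cite{han}, and lowering the gain after the transient follows the idea of \cite{ahrens}.

\begin{theorem}\label{t1}
There are constants $K,C>0$, depending only on $n$, such that under Assumptions \ref{a1}--\ref{a3} and for every $R$,
\begin{equation}\label{main}
Q_\loc/K\le\mu_\loc\le CQ_\loc,\qquad Q_\sg/K\le\mu_\sg\le CQ_\sg .
\end{equation}
The lower bounds are realized by the linear ADRC protocols \eqref{ref}--\eqref{con}:
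\begin{itemize}
\item[(i)] If $0<\mu<Q_\loc/K$, they can be tuned with constant bandwidths $\bar r_i=r_i$ to achieve $R$-consensus at level $\mu$ from some radius $B>0$.
\item[(ii)] If $0<\mu<Q_\sg/K$, they can be tuned to do so from any given radius $B$, with final bandwidths $r_i$ independent of $B$.
\end{itemize}
In both cases all $e_{ik}$ and $x_{ik}$ are bounded on $[0,\infty)$, uniformly over the admissible solutions.
\end{theorem}

Thus, if any causal protocol meets the bounds $R$ at level $\mu$, locally or semi-globally, then linear ADRC meets the same bounds in the same sense at every level below $\mu/(CK)$.

\begin{proof}
We treat one follower at a time and omit the index $i$. Set
\[
b(\rho)=\max_{0\le j\le N}\gamma_j\rho^{-j}.
\]
This function is nonincreasing, $b\ge\gamma_0>0$, and $\ln b$ is $N$-Lipschitz as a function of $\ln\rho$. Step 1 proves the lower bounds in \eqref{main}, and Steps 2--7 prove the upper bounds.

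\medskip
{\bf Step 1: Statements (i) and (ii) hold.}

The constant $K$ is fixed below. In case (i), choose $(a,r)\in\mathcal D$ with $q(a,r)\ge K\mu$ and let $J=\{r\}$. In case (ii), choose $(a,r)\in\mathcal D$ for which the infimum in \eqref{Q} exceeds $K\mu$, and let $J=[r,\infty)$. For each $\rho\in J$ there is then $a'\le a$ with $q(a',\rho)\ge K\mu$. Since $\phi_j\ge\gamma_j$, we have $a'\ge A(\rho):=K\mu b(\rho)$. Convexity along the segment from the origin gives, with $A=A(\rho)$,
\begin{equation}\label{box}
\phi_j(A,A\rho,\dots,A\rho^{j-1})\le\gamma_j+\frac{A}{a'}\cdot\frac{a'\rho^j}{K\mu}\le2b(\rho)\rho^j,\qquad\rho\in J.
\end{equation}
Also $A(r)\le a$.

Choose $t_1$ so that $\alpha t_1\le\mu\gamma_0$ for every follower. The vector $\tilde\zeta=(\zeta_i-y_0)_{i\ge1}$ satisfies $\dot{\tilde\zeta}=-\kappa L_1\tilde\zeta-(1,\dots,1)^\top\dot y_0$. By Lemma \ref{l1},
\[
\eta(t)\|\tilde\zeta(t)\|_\infty\le\eta(t)D\alpha\Big(\exp(-\lambda\kappa t)+\frac1{\lambda\kappa}\Big)\le\frac{D\alpha(1+1/t_1)}{\lambda\kappa}.
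\]
Choose $\kappa$ so that this is at most $\mu\gamma_0$ for every follower. Finally, we require
\begin{equation}\label{init}
B\le\mu b(\bar r)\min\{t_1\bar r,\bar r,\dots,\bar r^{\,n}\},\qquad
\phi_j(2B,0,\dots,0)\le2b(\bar r)\bar r^{\,j}\quad(1\le j\le N).
\end{equation}
In case (i), this holds with $\bar r=r$ for small $B>0$. In case (ii), it holds for any given $B$ when $\bar r$ is large, because $b\ge\gamma_0$.

Put $\epsilon_1=e_1-(1-\eta)e_1(0)$ and $\epsilon_k=e_k$ for $2\le k\le N$. Then $\epsilon_1(0)=0$ and $y-\xi=\epsilon_1+w$, where
\[
w=h_0-(1-\eta)\big(h_0(0)+y_0(0)-y_0\big)-\eta(\zeta-y_0),\qquad |w|\le4\mu\gamma_0 .
\]
With $\rho=\rho(t)\in J$, introduce
\begin{align*}
Z&=\frac1{\mu b(\rho)}\Big(\Big(\frac{\epsilon_k}{\rho^{k-1}}\Big)_{k\le n},\ \Big(\frac{\epsilon_k-\hat e_k}{\rho^{k-1}}\Big)_{k\le n},\ \frac{f-\hat f}{\rho^n}\Big),\\
\omega&=\frac1{\mu b(\rho)}\Big(w,\ \frac{h_1+\dot\eta e_1(0)}{\rho},\ \frac{h_2}{\rho^2},\ \dots,\ \frac{h_N}{\rho^N}\Big).
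\end{align*}
By \eqref{init}, $\|Z(0)\|_\infty\le1$. By the definition of $Z$, and by \eqref{con} for $k=N$,
\begin{equation}\label{eZ}
|\epsilon_k|\le2^N\|Z\|\,\mu b(\rho)\rho^{k-1},\qquad 1\le k\le N.
\end{equation}
Equations \eqref{err}, \eqref{eso} and \eqref{con} give, almost everywhere,
\[
\dot Z=\rho\big(FZ+E(t)Z+G\omega\big).
\]
The matrices $F,G$ depend only on $n$. The matrix $F$ is block triangular, and its diagonal blocks have characteristic polynomials $(s+1)^n$ and $(s+1)^N$. The diagonal matrix $E$ comes from differentiating the scale factors. Since $|\dot\rho|\le\nu\rho^2$, it satisfies $\|E\|\le2N\nu$. Let $F^\top P+PF=-I$ and take $\nu=1/(8N\|P\|)$. Then
\[
\frac d{dt}Z^\top PZ\le\rho\|Z\|\Big(-\frac12\|Z\|+2\|PG\|\,\|\omega\|\Big).
\]
Hence there is $M=M(n)\ge\sqrt{2n+1}$ such that $\|Z\|\le M$ on any interval $[0,t]$ on which $\|\omega\|_\infty\le4$. Set $K=2^{N+2}M$.

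As long as $\|Z\|\le2M$, \eqref{eZ} gives $|\epsilon_k|\le A(\rho)\rho^{k-1}/2$. For $t\le t_1$ we have $\rho=\bar r$ and $|e_1|\le A/2+B$, so \eqref{box} and \eqref{init} yield
\[
|h_j|\le\frac\mu2\phi_j(A,\dots,A\rho^{j-1})+\frac\mu2\phi_j(2B,0,\dots,0)\le2\mu b(\rho)\rho^j,\qquad j\ge1.
\]
For $t>t_1$ we have $e=\epsilon$, and the same bound follows from \eqref{box} alone. Moreover, $|\dot\eta e_1(0)|\le\mu b(\rho)\rho$. Thus $\|\omega\|_\infty\le4$ and $\|Z\|\le M$. By continuity $\|Z\|$ never reaches $2M$, which proves uniform boundedness. For $t\ge t_1+1/(\nu r)$ we obtain $|e_k|\le A(r)r^{k-1}\le R_k$.

\medskip
{\bf Step 2: Uncertainty in one channel can be hidden behind an earlier channel.}

We first set up the converse. Let an arbitrary causal protocol achieve $R$-consensus at level $\mu$ from radius $B$, with time $T_0$. Replacing $\phi_j$ by $\mu\phi_j$ divides $q$ by $\mu$, so we assume $\mu=1$. All other followers are given zero records and zero initial data. A \emph{run} is an admissible maximal solution with $\|\chi\|_\infty\le B$. A solution admissible on $[0,T]$ extends to a run with zero record after $T$, which we call a \emph{free continuation}.

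A run is \emph{calm} on an interval if $|h_j|\le\gamma_j/2$ there for all $j$. Define
\[
S_k=\sup|e_k(T)|,\qquad V_k(\rho)=\sup\ \rho\int_T^{T+1/\rho}|e_k|\,dt .
\]
The first supremum is over all runs and all $T\ge T_0$. The second is over all $T\ge T_0$ and all runs that are calm on $(T,T+1/\rho]$. Splitting an interval into halves shows that
\begin{equation}\label{mono}
V_k(\rho)\le V_k(2\rho)\le S_k\le R_k .
\end{equation}

Working \emph{in the units} $(\beta,\rho)$ means multiplying time by $\rho$ and dividing $e_k$, $f$, $h_j$ by $\beta\rho^{k-1}$, $\beta\rho^n$, $\beta\rho^j$, respectively. The envelopes become $\phi_j(\beta s_1,\dots,\beta\rho^{j-1}s_j)/(\beta\rho^j)$, and \eqref{err}, \eqref{adm} and Assumption \ref{a2} keep their form. We keep the same symbols in these units and write $V_k$ for $V_k(\rho)/(\beta\rho^{k-1})$. For $1\le k\le j$, let $\psi_{jk}(s)$ be the value of $\phi_j$ when its $k$-th argument is $s$ and the others are zero.

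Let $\Gamma=\Gamma(n)\ge1$ be such that $|\pi^{(d)}(0)|\le\Gamma\int_0^1|\pi|$ for every polynomial $\pi$ of degree less than $n$ and every $d\ge0$. Set
\[
c_0=\frac1{8\,N!},\qquad c=\min\Big\{\frac{c_0}2,\frac1{100\Gamma^2}\Big\},\qquad\theta=2^{-n}c,\qquad C=\frac{4N}\theta .
\]

\emph{Claim.} Suppose that $\gamma_p=1$ in the current units. Let $0\le p<j\le N$, $1\le k\le j$, $\sigma=\pm1$, $T\ge0$ and $0<\tau\le1$. Let the run $e$ be calm on $(T,T+\tau]$, have zero record afterwards, and satisfy
\begin{equation}\label{auth}
\int_T^{T+\tau}\psi_{jk}\big((\sigma e_k)^+\big)\,dt\ge\frac12 .
\end{equation}
Then there is a run $e'$ with the following properties.
\begin{itemize}
\item[(H1)] At time $T+\tau$, $\sigma(e'_d-e_d)\ge0$ for all $d$, and $\sigma(e'_j-e_j)=1/4$.
\item[(H2)] Both runs are calm on $I=(T+\tau,T+\tau+1]$, and $\max\{\int_I|e_d|,\int_I|e'_d|\}\ge c_0$ for each $d$ with $p<d\le j$.
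\end{itemize}

To prove the claim, let $g$ be a constant multiple of $\psi_{jk}((\sigma e_k)^+)$ on $(T,T+\tau]$ and zero elsewhere, with $\int g=1/4$. By \eqref{auth}, the multiplier is at most $1/2$. On $[0,T+\tau+1]$ define
\[
z_j(t)=\int_0^tg,\qquad z_d(t)=\int_0^tz_{d+1}\quad(p<d<j),\qquad z_d=0\quad\text{for all other }d.
\]
Then $0\le z_d\le2^{j-d}/(4(j-d)!)\le1/2$ for $p<d\le j$. Put
\[
e'=e+\sigma z,\qquad f'=f+\sigma z_N,\qquad h'_j=h_j+\sigma g,\qquad h'_p=h_p-\sigma z_{p+1},
\]
and leave the inputs and the rest of the record unchanged. The plant equations hold. The measurement is unchanged, because $z_1=0$ if $p\ge1$, while $h'_0$ cancels $\sigma z_1$ if $p=0$. Thus $e'$ is a closed-loop solution, and it coincides with $e$ up to time $T$.

After $T$ we have $|h'_p|\le1=\gamma_p$. Since $z_k\ge0$, we also have $|e'_k|\ge(\sigma e_k)^+$, whence
\[
|h'_j|\le\tfrac12\gamma_j+\tfrac12\psi_{jk}(|e'_k|)\le\phi_j(|e'_1|,\dots,|e'_j|).
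\]
The other channels remain calm. So $e'$ is admissible, and we continue it freely. Property (H1) is immediate. On $I$, only $h'_p=-\sigma z_{p+1}$ can be nonzero, so $e'$ is calm there. Finally, $z_d(T+\tau+s)\ge s^{j-d}/(4(j-d)!)$ gives $\int_Iz_d\ge2c_0$, which proves (H2).

To check \eqref{auth} we will use Jensen's inequality in the form
\begin{equation}\label{jen}
\int_T^{T+1}|e_k|\,dt\ge\theta\quad\Longrightarrow\quad\int_T^{T+1}\psi_{jk}\big((\sigma e_k)^+\big)\,dt\ge\psi_{jk}(\theta/2)\ \text{ for some sign }\sigma.
\end{equation}

\medskip
{\bf Step 3: If $p<l\le N$, $\max\{p+1,l-1\}\le j\le N$ and $\gamma_j\rho^{-j}\ge\gamma_p\rho^{-p}>0$, then}
\begin{equation}\label{forced}
V_l(\rho)\ge c_0\gamma_p\rho^{l-1-p}.
\end{equation}

In the units $(\gamma_p\rho^{-p},\rho)$ we have $\gamma_j\ge\gamma_p=1$. If $l\le j$, a run with zero record satisfies \eqref{auth} with $T=T_0$ and $\tau=1$, because $\psi_{jk}\ge1$. Then (H2) gives $V_l\ge c_0$. If $l=j+1$, apply $h_j=1/2$ after $T_0$, with the other channels zero. This run is calm. Integrating \eqref{err} over $d$ consecutive unit intervals gives $d/2\le2S_j+dV_l$. Letting $d\to\infty$ yields $V_l\ge1/2\ge c_0$.

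\medskip
{\bf Step 4: A bandwidth $r$ can be assigned to the protocol.}

Define
\[
\Theta(\rho)=\min\Big\{\frac{V_l(\rho)}{\gamma_p\rho^{l-1-p}}:\ \gamma_p>0,\ p+2\le l\le N\Big\}.
\]
The pair $(p,l)=(0,2)$ shows that $\Theta(\rho)\le c$ for $\rho\ge r_+:=R_2/(c\gamma_0)$. Since $\gamma_n+\gamma_N>0$, there is $r_->0$ such that for $\rho\le r_-$ the maximum defining $b(\rho)$ is attained at some $j\in\{n,N\}$. For these $\rho$, Step 3 gives $\Theta(\rho)\ge c_0>c$, and also $V_{p+1}(\rho)\ge c_0\gamma_p$ for $p<n$. By \eqref{mono}, the latter bound extends to all $\rho$:
\begin{equation}\label{pplus}
V_{p+1}(\rho)\ge c_0\gamma_p,\qquad \rho>0,\quad 0\le p<n.
\end{equation}

Let $\rho^*=\sup\{\rho:\Theta(\rho)>c\}\in[r_-,r_+]$. Choose $\rho'>\rho^*/2$ with $\Theta(\rho')>c$ and set $r=2\rho'$. By \eqref{mono}, $\Theta(2\rho')\ge2^{-n}\Theta(\rho')$. Therefore
\begin{equation}\label{band}
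r\in[r_-,2r_+],\qquad\Theta(r)>\theta,\qquad\Theta(\rho)\le c\quad\text{for all }\rho\ge r.
\end{equation}
The numbers $r_\pm$ depend neither on the protocol nor on $B$.

\medskip
{\bf Step 5: Let $\rho\ge r$ and $b(\rho)=\gamma_p\rho^{-p}$. In the units $(b(\rho),\rho)$,}
\begin{align}
&V_k\ge c\qquad\text{for }1\le k\le p+1,\label{low}\\
&\psi_{jk}(\theta/2)\le2\qquad\text{whenever }1\le k\le j\le N\text{ and }V_k>\theta.\label{key}
\end{align}

Let $(p',l)$ attain the minimum in $\Theta(\rho)$. If $p\ge l-1$, Step 3 with $(p',p)$ in place of $(p,j)$ gives $\Theta(\rho)\ge c_0$, contrary to \eqref{band}. Hence $l\ge p+2$. Since $\gamma_{p'}\rho^{-p'}\le b(\rho)$, in the present units we have
\begin{equation}\label{norm}
\gamma_p=1,\qquad\gamma_j\le1\ \text{ for all }j,\qquad p+2\le l\le N,\qquad V_l\le c.
\end{equation}

Let $k<l$, and continue any run freely from a time $T\ge T_0$. By Taylor's formula, for $0\le s\le1$ the function $e_k(T+s)$ differs from
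$\pi(s)=\sum_{d=k}^{l-1}e_d(T)s^{d-k}/(d-k)!$ by at most $\int_T^{T+1}|e_l|\le c$. Thus $\int_0^1|\pi|\le V_k+c$, and
\begin{equation}\label{interp}
S_d\le\Gamma(V_k+c),\qquad k\le d<l.
\end{equation}
If $1\le k\le p$, apply $h_p=1$ on a unit interval after $T_0$ and integrate \eqref{err}. This gives
$1\le2S_p+S_{p+1}\le3\Gamma(V_k+c)$, so $V_k\ge c$. Together with \eqref{pplus}, this proves \eqref{low}.

For \eqref{key}, we distinguish three positions of the channel $j$.

\emph{Case 1: $j\ge l$.} Suppose that $\psi_{jk}(\theta/2)>2$. Since $V_k>\theta$, some run is calm on a unit interval after $T_0$ and has $\int|e_k|\ge\theta$ there. Continue it freely from the end of that interval. By \eqref{jen}, the claim of Step 2 applies, and (H2) gives $V_l\ge c_0$. This contradicts \eqref{norm}.

\emph{Case 2: $p<j<l$.} Suppose again that $\psi_{jk}(\theta/2)>2$. As $\psi_{jk}(0)\le1$, convexity gives
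\begin{equation}\label{slope}
\psi_{jk}(s)\ge2s/\theta,\qquad s\ge\theta/2.
\end{equation}
Let $W=e_k+\dots+e_{l-1}$, and let $W^*<\infty$ be the supremum of $|W(T)|$ over all runs and $T\ge T_0$. Step 2 applies as in Case 1. By (H1), it produces two runs whose values of $W$ differ by at least $1/4$. Hence $W^*\ge1/8$.

Choose a run, a time $T\ge T_0$ and a sign $\sigma$ with $\sigma W(T)>W^*-c$, and continue freely from $T$. Along the continuation,
\[
\dot W=W-e_k+e_l .
\]
Let $\tau$ be the first time in $(0,1]$ at which $\int_T^{T+\tau}(\sigma e_k)^+=\theta$, with $\tau=1$ if there is none. Variation of constants and $V_l\le c$ give
\begin{equation}\label{voc}
\sigma W(T+\tau)\ge\exp(\tau)(W^*-c)-3(\theta+c)\ge\exp(\tau)(W^*-c)-6c.
\end{equation}
If $\tau=1$, then $W^*\ge2(W^*-c)-6c$, so $W^*\le8c<1/8$, a contradiction. If $\tau<1$, Jensen's inequality and \eqref{slope} give
\[
\int_T^{T+\tau}\psi_{jk}\big((\sigma e_k)^+\big)\,dt\ge\tau\,\psi_{jk}(\theta/\tau)\ge2.
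\]
By (H1) and \eqref{voc}, some run then has $\sigma W(T+\tau)\ge W^*-7c+1/4>W^*$, again a contradiction.

\emph{Case 3: $j\le p$.} Here $S_k\ge V_k\ge c$ by \eqref{low}. Since $j+1<l$, \eqref{interp} gives $S_d\le2\Gamma S_k$ for $k\le d\le j+1$. Choose a run, a time $T\ge T_0$ and a sign $\sigma$ with $\sigma e_k(T)>3S_k/4$. Put $H=\psi_{jk}(S_k/2)$ and $\tau=1/(8\Gamma)$. On $(T,T+\tau]$ apply $h_j=\sigma H$, with all other channels zero.

While $\sigma e_k\ge S_k/2$, this solution is admissible. During that time it cannot cease to exist, it obeys the bounds $S_d$, and $\sigma\dot e_k\ge-2\Gamma S_k$. Since $2\Gamma S_k\tau=S_k/4$, the inequality $\sigma e_k>S_k/2$ persists on all of $[T,T+\tau]$. Integrating the $j$-th equation of \eqref{err} gives
\[
H\tau\le2S_j+\tau S_{j+1}\le6\Gamma S_k,
\]
so $H\le48\Gamma^2S_k$. As $\theta\le S_k$, convexity yields
\[
\psi_{jk}(\theta/2)\le\gamma_j+\theta H/S_k\le1+48\Gamma^2\theta\le2 .
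\]
This completes the proof of \eqref{key}.

\medskip
{\bf Step 6: $\mu_\loc\le CQ_\loc$.}

Set $a(\rho)=\theta b(\rho)/(2N)$. Suppose that, in the units $(b(\rho),\rho)$, we have $\psi_{jk}(\theta/2)\le2$ for all $k\le j$. Monotonicity and convexity then give
\[
\phi_j\Big(\frac\theta{2N},\dots,\frac\theta{2N}\Big)\le\frac1j\sum_{k=1}^j\psi_{jk}(\theta/2)\le2\quad(j\ge1),\qquad\phi_0\le1 .
\]
In the original units this means
\begin{equation}\label{good}
q(a(\rho),\rho)\ge\frac\theta{4N}=\frac1C .
\end{equation}

Take $\rho=r$. Then $V_k>\theta$ for every $k$: for $k\le p+1$ by \eqref{low}, and for $k\ge p+2$ because $\Theta(r)>\theta$. So \eqref{key} gives \eqref{good} at $r$. Moreover,
$a(r)r^{k-1}\le\theta b(r)r^{k-1}<V_k(r)\le R_k$, and hence $(a(r),r)\in\mathcal D$. This holds for each follower and for any $B\ge0$. Restoring the level, we obtain $Q_\loc\ge\mu/C$.

\medskip
{\bf Step 7: $\mu_\sg\le CQ_\sg$.}

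We first show that \eqref{good} holds at every $\rho\ge r$ with
\begin{equation}\label{large}
B\ge b(\rho)\max\{1,\rho^n\}.
\end{equation}
Otherwise $\psi_{jk}(\theta/2)>2$ for some $k\le j$, in the units $(b(\rho),\rho)$. By \eqref{key} and \eqref{low}, $V_k\le\theta$ and $k\ge p+2$.

Take a run $e$ with zero initial datum and zero record. On $[0,1]$, put $z_d(t)=t^{j-d}/(4(j-d)!)$ for $p<d\le j$, and $z_d=0$ otherwise. Let $e'=e+z$, $f'=f+z_N$ and $h'_p=-z_{p+1}$, with the other channels zero. As in Step 2, this solution has the same inputs and measurements as $e$. It is calm, and its initial datum is permitted by \eqref{large}. Since $\int_0^1z_k\ge2c_0$, one of the two solutions has $\int_0^1|e_k|\ge c_0$.

Now suppose that some run is calm on $(T,T+1]$ and has $\int_T^{T+1}|e_k|\ge c_0$. Continue it freely from $T+1$. By \eqref{jen} and (H2) with $d=k$, some run has the same two properties on $(T+1,T+2]$. By induction such runs exist for every integer $T\ge0$. Taking $T\ge T_0$ gives $V_k\ge c_0>\theta$, a contradiction.

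Finally, suppose that a successful protocol exists for every $B$, and let $r_B$ be its bandwidth from Step 4. By \eqref{band}, $r_B\to r_\infty\in[r_-,2r_+]$ along some sequence $B\to\infty$. Step 6 and continuity give $(a(r_\infty),r_\infty)\in\mathcal D$. For fixed $\rho>r_\infty$, both $\rho\ge r_B$ and \eqref{large} eventually hold along the sequence. So \eqref{good} holds for all $\rho>r_\infty$, and by continuity for $\rho=r_\infty$. Since $a(\rho)\le a(r_\infty)$ for these $\rho$, and the follower was arbitrary, restoring the level gives $Q_\sg\ge\mu/C$.
\end{proof}

\begin{remark}
Indistinguishable solutions are the classical source of lower bounds in estimation and output feedback \cite{levant,mpd}. The additional difficulty here is that state-dependent uncertainty is large only while the state is large, and a nonlinear protocol may confine this to very short pulses. For that reason the bandwidth in Step 4 is defined through averages. Convexity then ensures, by \eqref{jen}, that pulses do not help. The constants $K$ and $C$ have not been optimized, and they grow rapidly with $n$. The graph affects the gain $\kappa$ but not these constants.
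\end{remark}

\section{Illustrative examples}\label{s4}

By \eqref{Q} it suffices to consider one follower. We list its envelopes as $\phi=(\phi_0,\dots,\phi_N)$, take all parameters positive, and write $\asymp$ for equality up to absolute constant factors.

\begin{example}[Uncertain quadratic force]
Let $n=2$ and $\phi=(\delta,\,0,\,\gamma+\beta s_2^2,\,0)$. Then $q$ is within a factor $2$ of
$\bar q=\min\{a/\delta,\ ar^2/\gamma,\ 1/(\beta a)\}$. Multiplying the first term by each of the others shows that, on $\mathcal D$,
\[
\bar q\le\bar\mu:=\min\Big\{\frac{R_1}\delta,\ \frac{R_2}{\sqrt{\delta\gamma}},\ \frac{R_3}\gamma,\ \frac1{\sqrt{\beta\delta}}\Big\}.
\]
The point $a=\bar\mu\delta$, $r=\sqrt{\gamma/\delta}$ lies in $\mathcal D$, and $\bar q(a,\rho)\ge\bar\mu$ for all $\rho\ge r$. Hence $\mu_\loc\asymp\mu_\sg\asymp\bar\mu$. The last term of $\bar\mu$ is a limit that neither a stronger actuator nor a looser specification removes.
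\end{example}

\begin{example}[An accuracy floor not caused by noise]
Let $n=3$ and $\phi=(\delta,\,\gamma_1,\,0,\,\gamma_3+\beta s_3^3,\,0)$. From $q\le ar/\gamma_1$ and $q\le1/(\beta a^2r^3)$ we get $q^4\le a/(\beta\gamma_1^3)$. Every causal protocol that achieves $R$-consensus at level $\mu$ therefore has
\[
R_1\ge C^{-4}\mu^4\beta\gamma_1^3,
\]
however small the noise and however large the permitted input. Conversely, take $a=R_1$ and $r=(\gamma_1/(\beta a^3))^{1/4}$. If $\delta,\gamma_3$ are small enough and $R_2,R_3,R_4$ are large enough, this gives $\mu_\loc\asymp(R_1/(\beta\gamma_1^3))^{1/4}$. So the arbitrary accuracy obtained in \cite{source} for smooth disturbances is lost when the mismatched disturbance is only bounded. Here $q(a,\rho)^3\le1/(\beta\delta^2\rho^3)$, so $\mu_\sg=0$ although $\mu_\loc>0$.
\end{example}

\begin{example}[Failure without the triangular structure]
Let $n=1$, let the leader rest at zero, and take $f\equiv0$, so that $e_2=u$. Suppose that $|h_1|\le\mu$ and $|h_0|\le\mu(\delta+|u|)$. These bounds are convex but not triangular. Let $R=(5\delta,4)$.

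Consider the protocol with $u=-y(2d\delta)/\delta$ on $(2d\delta,(2d+1)\delta]$, $d=0,1,\dots$, and $u=0$ otherwise. At level $1$ the noise is at most $\delta$ at the sampling times. Starting from $e_1(0)=0$, we get $|e_1|\le3\delta$ at those times, and $|e_1|\le5\delta$, $|u|\le4$ at all times. So the local margin is at least $1$.

After its transient, \eqref{ref}--\eqref{con} is the feedback $u=-\frac{3r^2s+r^3}{s(s+3r)}\,y$. With $h_0=-\mu u$, the transfer function from $h_1$ to $u$ is
\[
-\frac{3r^2s+r^3}{s^3+3r(1-\mu r)s^2+r^2(3-\mu r)s+r^3},
\]
which has a pole in the open right half-plane if $\mu r>1$. If $\mu r\le1$, then $h_0=0$ and $h_1=\mu\sin rt$ produce a steady oscillation of $e_1$ with amplitude $\sqrt{5/4}\,\mu/r>\mu^2$. The ADRC protocol thus tolerates at most the level $\sqrt{5\delta}$, and its loss is unbounded as $\delta\to0$.
\end{example}

\section{Concluding remarks}\label{s5}

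For heterogeneous followers with bounded measurement noise, nonvanishing matched uncertainty and convex nondecreasing triangular envelopes, the local and semi-global robustness margins of output consensus have been determined up to factors depending only on the order. Every successful causal protocol has an effective bandwidth. With noiseless links and a known leader input, linear ADRC meets the same steady-state bounds once the uncertainty is reduced by such a factor. The result concerns worst-case steady-state performance, so nonlinear designs may still improve transients, constants, or performance on smaller signal classes. The best dependence of the constants on $n$, nonconvex envelopes, and noisy communication are left open.

\end{document}
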